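# Unsupervised Evaluation Barely Requires Held-Out References

Claude

*Autonomous unpublished manuscript*

## Abstract

The unsupervised mean squared error scores a denoiser against noisy frames that the denoiser never sees. An experimentalist with $m$ frames would rather average all of them and denoise the result. We ask how well this final image can be evaluated with no frame held out and no noise model. For fixed $m$, consistent evaluation is generally impossible, but the obstruction is exponentially small. We propose an explicit metric whose bias is $O(\sigma^2 2^{-m})$ for every Lipschitz denoiser and every noise distribution of variance $\sigma^2$. No estimator has worst-case bias below order $\sigma^2 2^{-m}/m$, and for each sinusoidal nonlinearity our metric is optimal up to an absolute constant. For local denoisers, about $\frac12\log_2 n$ frames are therefore necessary and sufficient for root-$n$ accuracy on $n$ pixels. Averaging matters: for Lipschitz denoisers that receive the individual frames, the best possible bias can be polynomially large.

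## 1. Introduction

Clean images are rarely available in scientific imaging, so denoisers have to be compared using noisy data. Marcos Morales et al. (2023) showed that four noisy copies of a scene suffice. One copy is denoised, and the other three serve as references in their unsupervised mean squared error (uMSE). The uMSE is unbiased and consistent, and it needs no noise model.

The image being scored, however, was computed from a quarter of the data. The image one wants to report is obtained by averaging all the frames and then denoising. Its input has a different noise level, and no independent reference remains. This raises a natural question: *must the references be held out?*

In this work, we show that holding out nothing costs a bias of about $2^{-m}$. Our metric, the in-sample MSE (iMSE), extends the correction term of the uMSE. Two frames are differenced to cancel the signal, and the other $m-2$ are resampled with signed weights to imitate $m-1$ frames. The imitation is exponentially accurate for all noise distributions at once.

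Our contributions are (1) the metric (Section 3), (2) non-asymptotic bounds on its bias and error (Section 4), (3) lower bounds for all estimators (Section 5), (4) an exactly solvable comparison (Section 6), and (5) results for denoisers that receive the individual frames (Section 7).

## 2. Background and Related Work

**Held-out references.** Noise2Noise (Lehtinen et al., 2018), the uMSE, and empirical Bayes methods for replicated data (Ignatiadis et al., 2023) all keep a replicate away from the estimator. Holding out one frame changes the target. For the identity denoiser it changes the MSE by $\sigma^2/(m(m-1))$. Bias corrections of fixed order (Burman, 1989; Jiao & Han, 2020) gain fixed powers of $m$ under smoothness assumptions.

**Covariance penalties.** Stein (1981) and Hudson (1978) estimate the MSE without a reference when the noise family is known; see Efron (2004). Tachella et al. (2024) allow an unknown noise level. Deledalle (2017) obtains vanishing bias for smooth predictors of large sample means in exponential families. Stein's formula with an estimated variance is not reliable for general noise. For count data it can be off by order $\sigma^2/m$, since it uses derivatives at lattice points that do not affect the MSE. We know of no earlier model-free estimate of this MSE with exponentially small bias.

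**Polynomial approximation.** Robbins (1956) noted that $m$ binary trials do not identify the posterior mean given all $m$ trials. Our first lower bound quantifies this obstruction by standard moment matching (Lepski et al., 1999; Tian et al., 2017). For *known binary* noise, a matching upper bound follows from Chebyshev approximation. The difficulty is to attain it for unknown, arbitrary noise.

**Borrowed tools.** Our weights make the Fourier transform of the resampling error a multiple of a free cumulant (Nica & Speicher, 2006), although no free probability is needed below. Section 7 uses the secret-sharing scheme of Shamir (1979), and Grover's reflection with complex phases as in Kothari & O'Donnell (2023).

## 3. An Unsupervised Metric Without Held-Out References

### 3.1 The In-Sample Mean Squared Error

Let $x\in\mathbb R^n$ be the clean signal and $y$ the average of $m\ge3$ noisy frames. For a denoiser $f:\mathbb R^n\to\mathbb R^n$, the target is

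$$\mathrm{MSE}:=\frac1n\sum_{i=1}^n \mathrm{SE}_i,\qquad \mathrm{SE}_i:=(x_i-f(y)_i)^2 .$$

The *response* at pixel $i$ is $h_i(t):=f(y_1,\dots,y_{i-1},t,y_{i+1},\dots,y_n)_i$. With $\varepsilon_i:=y_i-x_i$,

$$\mathrm{SE}_i=(y_i-f(y)_i)^2+2\varepsilon_i\,(h_i(y_i)-x_i)-\varepsilon_i^2. \tag{1}$$

Let $b$ and $c$ be the values of two frames at pixel $i$. As in the uMSE, $(b-c)^2/(2m)$ has the same mean as $\varepsilon_i^2$. The middle term of (1) has the same mean as

$$(b-c)\left[h_i\Big(\frac{b+S}{m}\Big)-h_i\Big(\frac{c+S}{m}\Big)\right], \tag{2}$$

where $S$ is the sum of $m-1$ further independent frames. Only $k:=m-2$ frames remain, so we are one frame short.

To make up for it, we reuse the remaining values $a=(a_1,\dots,a_k)$. Let $\nu$ range over the vectors of $k$ nonnegative integers with sum $k+1$. If $\nu$ has $d$ zero entries, set

$$W(\nu):=(-1)^d\,\frac{k+1}{2k}\binom{2k-1}{d}^{-1}.$$

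**Definition 3.1 (In-sample mean squared error).** For each pair of frames, let

$$D_i:=(b-c)\sum_\nu W(\nu)\left[h_i\Big(\frac{b+\nu\cdot a}{m}\Big)-h_i\Big(\frac{c+\nu\cdot a}{m}\Big)\right].$$

With $\operatorname{avg}$ denoting the average over all pairs,

$$\mathrm{iMSE}:=\frac1n\sum_{i=1}^n\mathrm{iSE}_i,\qquad \mathrm{iSE}_i:=(y_i-f(y)_i)^2+\operatorname{avg}\left[D_i-\frac{(b-c)^2}{2m}\right].$$

The iPSNR is obtained by substituting the iMSE for the MSE in the peak signal-to-noise ratio (PSNR).

For four frames, $S$ is replaced by $2a_1+a_2$ and $a_1+2a_2$ with weight $3/4$ each, and by $3a_1$ and $3a_2$ with weight $-1/4$ each.

### 3.2 Computing the Metric

The metric has no tuning parameters and treats $f$ as a black box. It is more expensive than the uMSE, since each pair involves $\binom{2k}{k+1}$ vectors $\nu$. For integer counts, $h_i$ is needed only on a grid of spacing $1/m$ between the smallest and largest count at pixel $i$. Pixels outside each other's receptive fields can be probed in one pass.

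## 4. Statistical Properties of the Proposed Metric

**Noise Model.** The signal is deterministic and all frames are random, so the MSE is random too. We assume that its mean is finite.

**Condition 1 (independence):** The $nm$ noisy values are independent.

**Condition 2 (centered repeats):** The $m$ values at pixel $i$ have a common distribution $P_i$ with mean $x_i$.

The $P_i$ are unknown and may be unrelated to each other. Throughout, $C$ denotes an absolute constant. The *bias* of an estimator $T$ is $|\mathbb E[T-\mathrm{MSE}]|$.

**Theoretical Guarantees.** The iMSE is exact for polynomials of low degree.

**Theorem 4.1 (The iMSE is unbiased for polynomial responses, proof in Section A.2).** *If the noise is bounded, $f$ is continuous, and every response is a polynomial of degree less than $m$, then the iMSE has zero bias.*

Our main result assumes only a Lipschitz condition and two moments.

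**Theorem 4.2 (The bias is exponentially small, proof in Section A.3).** *If every response is $L$-Lipschitz and every $P_i$ has variance at most $\sigma^2$, then*

$$\big|\mathbb E[\mathrm{iMSE}-\mathrm{MSE}]\big|\le C L\sigma^2\,2^{-m}.$$

Signed weights could in principle inflate the variance exponentially. They do not.

**Theorem 4.3 (The iMSE tracks the realized MSE, proof in Section A.4).** *Suppose in addition that the fourth central moments are at most $\tau^4$, and that each $f(y)_i$ depends only on a fixed set of at most $K$ pixels containing $i$. Then*

$$\Big(\mathbb E[(\mathrm{iMSE}-\mathrm{MSE})^2]\Big)^{1/2}\le CL\sigma^2 2^{-m}+C\sqrt{\frac Kn}\left((1+L)\tau^2+\sigma\sqrt{\frac{\mathbb E[\mathrm{MSE}]}{m}}\right).$$

**Corollary 4.4 (Logarithmically many frames suffice, proof in Section A.4).** *Let $n\to\infty$ with $L,\sigma,\tau,K$ and $\mathbb E[\mathrm{MSE}]$ bounded.*

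1. *If $m\ge\frac12\log_2n$, the root mean squared error of the iMSE is $O(n^{-1/2})$.*
2. *If $m\to\infty$, $m=o(\sqrt n)$, and $m\cdot\mathrm{MSE}$ exceeds a positive constant with probability tending to one, then $\mathrm{iPSNR}-\mathrm{PSNR}\to0$ in probability.*

## 5. Optimality of the Proposed Metric

Our lower bounds already hold for *pixelwise* denoisers $f(y)_i=h(y_i)$. Write $\Delta_s^mh(t):=\sum_{j=0}^m(-1)^{m-j}\binom mj h(t+js)$.

**Theorem 5.1 (Every estimator is biased, proof in Section A.5).** *Fix $h$, $t$ and $\delta>0$. For every $n$ and every estimator, there are distributions $P_i$ on $\{t,t+\delta\}$ for which the bias is at least*

$$4^{-m}\,\delta\,\big|\Delta^m_{\delta/m}h(t)\big|.$$

*If this number is positive, no sequence of estimators satisfies $T_n-\mathrm{MSE}\to0$ in probability for all such sequences $(P_i)$.*

These distributions have variance at most $\sigma^2:=\delta^2/4$. The theorem has three consequences.

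- **Exact evaluation.** A continuous function whose $m$th differences all vanish is a polynomial of degree less than $m$. Hence the iMSE is unbiased for every continuous pixelwise denoiser that admits any estimator unbiased under all bounded noise.
- **Lipschitz denoisers.** The 1-Lipschitz function $h(t)=\frac{\delta}{\pi m}\cos(\pi mt/\delta)$ forces a bias of at least
$$\frac4\pi\,\frac{\sigma^2}{m}\,2^{-m}. \tag{3}$$
So Theorem 4.2 is optimal up to a factor $Cm$, and root-$n$ accuracy requires $m\ge\frac12\log_2n-\log_2\log_2n-O(1)$.
- **Thresholding.** For $h(t)=\max(t,0)$, the difference at $t=-\lfloor m/2\rfloor\delta/m$ has modulus $\frac\delta m\binom{m-2}{\lfloor m/2\rfloor-1}$. A single rectifier thus forces a bias of order at least $\sigma^2 2^{-m}m^{-3/2}$.

Slowly varying nonlinearities are easier to evaluate, and the iMSE adapts to this without knowing the range of the noise.

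**Theorem 5.2 (The iMSE is optimal at every frequency, proof in Section A.6).** *Let $h(t)=\cos(\omega t+\phi)$ with $\omega>0$, and let each $P_i$ be supported in some interval of length $\delta$. Put $r:=\sin\min\{\omega\delta/(2m),\pi/2\}$. The iMSE has bias at most $16\,\delta\,(r/2)^m$. Every estimator has worst-case bias at least $\frac13\,\delta\,(r/2)^m$.*

## 6. Controlled Evaluation of the Proposed Metric

Take four Bernoulli($p$) frames and $h(t)=\max(t-\frac12,0)$, and put $q=1-p$. The expected MSE is $\mathcal R=p^2+p^3/4-2p^4+p^5$. The table compares three proxies for it, computed exactly. The first two are unbiased for their own targets, which use fewer frames.

| Proxy | Mean minus $\mathcal R$ | Largest modulus over $p$ |
|---|---|---|
| uMSE with one input frame | $p/4-\mathcal R$ | 0.089 |
| One frame held out | $p^2q\,(1/12-pq)$ | 0.023 |
| iMSE | $p^2q^2(1-2p)/2$ | 0.009 |

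By Theorem 5.1, even an estimator designed for this noise cannot go below $1/512\approx0.002$.

## 7. Application to Burst Denoisers

A burst denoiser receives the individual frames. We consider pixelwise ones, which apply a function $h:\mathbb R^m\to\mathbb R$ to the $m$ values at each pixel. The exponential rate survives under the spectral condition of Barron (1993).

**Theorem 7.1 (Spectral burst denoisers, proof in Section A.7).** *Let $h(u)=\int e^{\mathrm i\omega\cdot u}\,d\mu(\omega)$ for a finite complex measure with $\int\|\omega\|_1\,d|\mu|\le B$. There is an estimator with bias at most $8B\sigma^22^{-m}/m$ whenever the noise variances are at most $\sigma^2$.*

The example in (3) has $B=1$, so this is minimax optimal up to a factor $2\pi$. A Lipschitz condition alone is not enough.

**Theorem 7.2 (Lipschitz burst denoisers, proof in Section A.8).** *For every $m\ge3$ and $\delta>0$, there is an $h$ with $|h(u)-h(u')|\le\|u-u'\|_1/m$ such that, for every $n$, every estimator has bias at least $\delta^2/(256\,m^6)$ for some distributions $P_i$ on $[0,\delta]$.*

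A 1-Lipschitz function of the frame average satisfies the same inequality. Theorem 4.2 therefore does not follow from stability alone.

## 8. Conclusion and Open Questions

A denoiser of the frame average can be evaluated on the very frames that it uses, without a noise model, and each additional frame roughly halves the worst-case bias. Our study is theoretical, and we have not tested the metric on real data. Three questions remain:

- What is the exact power of $m$ between Theorem 4.2 and the bound (3)?
- What is the optimal rate for Lipschitz burst denoisers?
- Can the same guarantees be obtained with few evaluations of the denoiser?

## A. Proofs

### A.1 Notation and a Bias Identity

We write $\hat\lambda(\omega):=\int e^{\mathrm i\omega s}d\lambda(s)$, and $[z^j]$ extracts a power-series coefficient. For a bounded complex random variable $\xi$ with independent copies $\xi_1,\dots,\xi_k$, define

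$$U(\xi_1,\dots,\xi_k):=\sum_\nu W(\nu)\prod_j\xi_j^{\nu_j},\qquad R(\xi):=(\mathbb E\xi)^{k+1}-\mathbb E\,U(\xi_1,\dots,\xi_k).$$

Fix a pixel $i$ and let $X\sim P_i$. Let $\lambda_a$ be the signed measure placing mass $W(\nu)$ at $\nu\cdot a$, and let $\rho:=P_i^{*(k+1)}-\mathbb E\lambda_a$. Then

$$\hat\lambda_a(\omega)=U(e^{\mathrm i\omega a_1},\dots,e^{\mathrm i\omega a_k}),\qquad \hat\rho(\omega)=R(e^{\mathrm i\omega X}).$$

By (1), the error at pixel $i$ is

$$e_i:=\mathrm{iSE}_i-\mathrm{SE}_i=\varepsilon_i^2-\operatorname{avg}\frac{(b-c)^2}{2m}+\operatorname{avg}D_i-2\varepsilon_i(h_i(y_i)-x_i). \tag{4}$$

Condition on the frames at all other pixels, which fixes $h_i$, and let $\beta_i$ be the conditional mean of $e_i$. The first two terms of (4) cancel in mean. Since the frames are exchangeable, $2\varepsilon_i(h_i(y_i)-x_i)$ has mean $2\operatorname{Cov}(b,h_i((b+S)/m))$, which is the mean of (2). Hence

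$$\beta_i=-\mathbb E_{b,c}\left[(b-c)\int\Big\{h_i\Big(\frac{b+s}m\Big)-h_i\Big(\frac{c+s}m\Big)\Big\}\,d\rho(s)\right]. \tag{5}$$

### A.2 Proof of Theorem 4.1

The following lemma is the key property of the weights.

**Lemma A.1 (Proof in Section A.9.1).** *If $\xi$ takes values in a disc of radius $r$, then $|R(\xi)|\le4\cdot2^{-k}r^{k+1}$.*

For bounded $X$, the variable $e^{\mathrm i\omega X}$ lies in a disc of radius $O(|\omega|)$. Thus $\hat\rho(\omega)=O(|\omega|^{k+1})$, and the compactly supported measure $\rho$ annihilates polynomials of degree at most $k$. The expression in braces in (5) is a polynomial in $s$ of degree at most $m-2=k$, so $\beta_i=0$. ∎

### A.3 Proof of Theorem 4.2

To pass from Fourier transforms to Lipschitz functions, we need a derivative bound and a version of Carlson's inequality.

**Lemma A.2 (Proof in Section A.9.2).** *If $\mathbb EX^2\le\sigma^2$, then $|\partial_\omega R(e^{\mathrm i\omega X})|\le Ck^2\sigma\,2^{-k}$ for all real $\omega$.*

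**Lemma A.3 (Proof in Section A.9.3).** *Let $\lambda$ be a finite signed measure with a finite first absolute moment, $|\hat\lambda|\le A$ and $|\hat\lambda'|\le A\ell$. If $H$ is $\Lambda$-Lipschitz and $g:=|b-c|$, then*

$$\left|\int\{H(b+s)-H(c+s)\}\,d\lambda(s)\right|\le3\Lambda A\sqrt{g(g+\ell)}.$$

Every argument of $h_i$ is an average of $m$ frame values, counted with repetition. After translating $h_i$, we may therefore assume $x_i=0$. Apply Lemma A.3 to $H(s)=h_i(s/m)$ and $\lambda=\rho$, with $\Lambda=L/m$, $A=4\cdot2^{-k}$ and $\ell=Cm^2\sigma$. Since $\mathbb Eg^2\le2\sigma^2$, identity (5) gives

$$|\beta_i|\le\frac{CL}{m}2^{-m}\Big(\mathbb Eg^2+m\sqrt\sigma\,\mathbb Eg^{3/2}\Big)\le CL\sigma^22^{-m}. \tag{6}$$

This holds for all values of the other pixels. Taking expectations and averaging over $i$ completes the proof. ∎

### A.4 Proof of Theorem 4.3 and Corollary 4.4

The signed weights cancel for each sample, and not only in expectation.

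**Lemma A.4 (Proof in Section A.9.4).** *For real $\theta_1,\dots,\theta_k$, the function $U(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_k})$ and its first partial derivatives have modulus at most $C\sqrt k$.*

Center the frames at $x_i$ as before. Lemma A.3 applies to $\lambda_a$ with $A=C\sqrt k$ and $\ell=\sum_j|a_j-x_i|$. By independence of $g$ and $a$,

$$\mathbb ED_i^2\le\frac{CL^2k}{m^2}\Big(\mathbb Eg^4+k\,\mathbb Eg^3\,\mathbb E|a_1-x_i|\Big)\le CL^2\tau^4 .$$

Next, $\|\varepsilon_i^2\|_2\le\tau^2$ and $|h_i(y_i)-h_i(x_i)|\le L|\varepsilon_i|$. Also, $h_i(x_i)$ is independent of $\varepsilon_i$. Therefore

$$\|\varepsilon_i(h_i(y_i)-x_i)\|_2\le\|\varepsilon_i\|_2\,\|h_i(x_i)-x_i\|_2+L\tau^2\le\sigma\sqrt{\mathbb E[\mathrm{SE}_i]/m}+2L\tau^2 .$$

By (4), $\|e_i\|_2\le C(1+L)\tau^2+2\sigma\sqrt{\mathbb E[\mathrm{SE}_i]/m}$.

The variable $e_i-\beta_i$ depends only on the receptive field of $i$, and has mean zero given all pixels other than $i$. So $e_i-\beta_i$ and $e_j-\beta_j$ are orthogonal unless each of $i,j$ lies in the receptive field of the other. This relation is symmetric, and each pixel has at most $K$ partners. Hence

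$$\mathbb E\Big[\Big(\frac1n\sum_i(e_i-\beta_i)\Big)^2\Big]\le\frac K{n^2}\sum_i\|e_i\|_2^2 .$$

Together with (6), this proves the theorem and part 1 of the corollary. In part 2, the theorem gives $m(\mathrm{iMSE}-\mathrm{MSE})\to0$ in mean square, so $\mathrm{iMSE}/\mathrm{MSE}\to1$ in probability. ∎

### A.5 Proof of Theorem 5.1

For a pixelwise denoiser, of the average or of the burst, let $\mathcal R(P)$ be the expected squared error at a pixel with distribution $P$.

**Lemma A.5 (Proof in Section A.9.5).** *Let $\pi_\pm$ be finitely supported priors on distributions over a finite set, with $\int P^{\otimes m}d\pi_+=\int P^{\otimes m}d\pi_-$. Put $\gamma:=\frac12|\int\mathcal R\,d(\pi_+-\pi_-)|$. Every estimator has bias at least $\gamma$ for some $P_1,\dots,P_n$ in the supports of the priors. If $\gamma>0$, no estimator is consistent for all such sequences.*

Let $P_p$ give probability $p$ to $t+\delta$ and $1-p$ to $t$. The probabilities under $P_p^{\otimes m}$ are polynomials in $p$ of degree at most $m$. The coefficient of $p^m$ in $\mathbb Eh(y_i)$ is $\Delta^m_{\delta/m}h(t)$. Hence

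$$\mathcal R(P_p)=\mathbb Eh(y_i)^2-2(t+\delta p)\,\mathbb Eh(y_i)+(t+\delta p)^2$$

equals $-2\delta\,\Delta^m_{\delta/m}h(t)\,p^{m+1}$ plus terms of lower degree.

Consider the divided difference at the nodes $p_j=\frac12\big(1+\cos\frac{j\pi}{m+1}\big)$, $0\le j\le m+1$. Its weights alternate in sign and annihilate polynomials of degree at most $m$. Normalize their positive and negative parts to probability measures $\pi_\pm$.

The Chebyshev polynomial $T_{m+1}(2p-1)$ has leading coefficient $2^{2m+1}$ and equals $(-1)^j$ at $p_j$. Thus $|\int p^{m+1}d(\pi_+-\pi_-)|=4^{-m}$, and Lemma A.5 applies with the stated value of $\gamma$. ∎

### A.6 Proof of Theorem 5.2

Let $\alpha:=\omega\delta/(2m)$. The variable $\xi=e^{\mathrm i\omega X/m}$ lies on an arc of half-angle $\alpha$, hence in a disc of radius $r$. Since $X$ has standard deviation at most $\delta/2$, we have $|\operatorname{Cov}(X,\xi)|\le\delta r/2$. By (5) and Lemma A.1,

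$$|\beta_i|\le2\,|\operatorname{Cov}(X,\xi)|\,|R(\xi)|\le\delta r\cdot4\cdot2^{-k}r^{k+1}=16\,\delta\,(r/2)^m .$$

For the lower bound, $\max_t|\Delta_s^mh(t)|=|2\sin(\omega s/2)|^m$. If $\alpha\le\pi/2$, apply Theorem 5.1 with spacing $\delta$. Otherwise, let $\alpha'$ be the largest odd multiple of $\pi/2$ not exceeding $\alpha$, and use the spacing $\delta\alpha'/\alpha\ge\delta/3$. ∎

### A.7 Proof of Theorem 7.1

As in Section 3.1, only the middle term of (1) needs attention. With $\xi_j:=e^{\mathrm i\omega_jX}$, its mean is

$$\frac2m\sum_{l=1}^m\int\operatorname{Cov}(X,\xi_l)\prod_{j\ne l}\mathbb E\xi_j\,d\mu(\omega).$$

The statistic $\frac12(b-c)(e^{\mathrm i\omega_lb}-e^{\mathrm i\omega_lc})$ is unbiased for $\operatorname{Cov}(X,\xi_l)$, which has modulus at most $|\omega_l|\sigma^2$.

Relabel the other factors as $\xi_1,\dots,\xi_{k+1}$. Let $\Pi$ be the orthogonal projection of $L^2(P_i)$ onto the constants. The reflection $2\Pi-I$ and multiplication by $\xi_j$ are unitary, so

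$$\Big|\mathbb E\big[\xi_1(\Pi-\tfrac12I)\,\xi_2\cdots(\Pi-\tfrac12I)\,\xi_{k+1}\big]\Big|\le2^{-k}.$$

Expand the $k$ brackets. Choosing $\Pi$ in each gives $\prod_j\mathbb E\xi_j$. Every other term is a multiple of a product of at most $k$ expectations, and so has a bounded unbiased estimator based on $a_1,\dots,a_k$. The negative of the sum of these estimators has mean within $2^{-k}$ of $\prod_j\mathbb E\xi_j$.

Substitute the two independent estimators into the integral and take the real part. The bias is at most $\frac2mB\sigma^22^{-k}$. ∎

### A.8 Proof of Theorem 7.2

**The denoiser.** Let $q\in[m^2,2m^2)$ be a power of two. Label the points of $\mathbb F_q^2$ by the numbers $j\delta/(2q^2)$, $0\le j<q^2$. Fix $\chi:\mathbb F_q\to\{\pm1\}$ taking each value equally often. For a polynomial $G$ over $\mathbb F_q$ of degree at most $m-1$, let $s(G)$ be $\chi$ of its coefficient of degree $m-1$.

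Put $A:=\delta/(4q^2m)$, and consider $m$-tuples whose entries are labels or $\delta$. If a tuple consists of labels of points with distinct first coordinates, set $h=A\,s(G)$, where $G$ interpolates these points. Otherwise set $h=0$. Distinct tuples are at $\ell_1$ distance at least $\delta/(2q^2)=2Am$. So $h$ is $(1/m)$-Lipschitz on them, and McShane's formula extends it to $\mathbb R^m$ with the same constant.

**The priors.** Let $Q_G$ be uniform on the labels of the graph of $G$, with mean $x_G<\delta/2$. Let $P_{G,t}$ return $\delta$ with probability $t$, and a draw from $Q_G$ otherwise. Put $\theta:=(1-1/m)^m\ge1/4$.

Under $\pi_\pm$, draw $G$ uniformly. If $s(G)=\pm1$, set $t=1/m$. Otherwise set $t=0$ with probability $\theta$ and $t=1$ with probability $1-\theta$. Then

$$\mathbb E_\pm[(1-t)^m\mid G]=\theta,\qquad \mathbb E_\pm[t(1-t)^m\mid G]=\frac\theta m\,\mathbf 1\{s(G)=\pm1\}. \tag{7}$$

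**The data have the same law.** Let $J$ be the set of frames different from $\delta$. Given $G$, the probability of $J$ under $\pi_\pm$ has the form $\alpha_J(\pm s(G))$, and the frames in $J$ are independent draws from $Q_G$.

If $|J|=m$, then $\alpha_J\equiv\theta$ by (7). If $|J|<m$, then $\mathbb E[Q_G^{\otimes|J|}\mid s(G)]$ does not depend on $s(G)$, because the values of $G$ at up to $m-1$ distinct points are jointly uniform given its top coefficient. Since $s(G)$ is symmetric, the two laws agree in both cases.

**The risks differ.** For $P$ with mean $x$, we have $\mathcal R(P)=\mathbb E_Ph^2-2x\,\mathbb E_Ph+\mathbb E_P[u_1u_2]$. The outer terms have equal averages under $\pi_\pm$. Moreover,

$$x=x_G+t(\delta-x_G),\qquad \mathbb E_Ph=A\,s(G)\,\kappa\,(1-t)^m,$$

where $\kappa\ge1-\binom m2/q\ge\frac12$ is the probability that $m$ uniform field elements are distinct. By (7),

$$\gamma=\frac{A\kappa\theta}{m}\,\mathbb E[\delta-x_G]\ge\frac{A\delta}{16m}\ge\frac{\delta^2}{256\,m^6}.$$

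Lemma A.5 completes the proof. ∎

### A.9 Proof of Auxiliary Results

#### A.9.1 Proof of Lemma A.1

Let $\psi(z):=\sum_{j\ge1}\mathbb E[\xi^j]z^j$. The vectors $\nu$ with exactly $j$ nonzero entries have the common weight

$$W_j=(-1)^{k-j}\,\frac{(k+1)\,(k+j-1)!\,(k-j)!}{(2k)!}.$$

They contribute $\binom kjW_j\,[z^{k+1}]\psi^j$ to $\mathbb EU$, and $\binom kjW_j=(-1)^{k-j}\binom{k+j-1}{j}\big/\binom{2k}{k+1}$. Compare this with $(1+\psi)^{-k}=\sum_j(-1)^j\binom{k+j-1}j\psi^j$, using $[z^{k+1}]\psi^{k+1}=(\mathbb E\xi)^{k+1}$. We obtain

$$R(\xi)=(-1)^{k+1}\binom{2k}{k+1}^{-1}[z^{k+1}]\,(1+\psi(z))^{-k}. \tag{8}$$

Substituting $z=1/\zeta$ shows that the coefficient in (8) equals $\frac1{2\pi\mathrm i}\oint\big(\mathbb E[(\zeta-\xi)^{-1}]\big)^{-k}d\zeta$, taken over a large circle. So $R$ is invariant under translations of $\xi$. It is also homogeneous of degree $k+1$, so we may assume $|\xi|\le1$ and $r=1$.

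For $|z|<1$, the function $1+\psi(z)=\mathbb E[(1-z\xi)^{-1}]$ has real part greater than $1/2$. Hence $(1+\psi)^{-1}=1-\eta$, where $\eta$ is a holomorphic self-map of the unit disc with $\eta(0)=0$.

Littlewood's subordination theorem (Duren, 1970, Theorem 1.7) states that composing a holomorphic function with such a map does not increase its $L^p$ means on circles centered at the origin. These means increase with the radius. Thus, for $p>0$ and $0<\varrho<1$,

$$\frac1{2\pi}\int_0^{2\pi}|1-\eta(\varrho e^{\mathrm i\theta})|^p\,d\theta\le\frac1{2\pi}\int_0^{2\pi}|1-e^{\mathrm i\theta}|^p\,d\theta\le2^p\sqrt{\frac2{\pi p}}. \tag{9}$$

The last step uses $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$.

By Cauchy's formula with $\varrho\to1$, the coefficient in (8) has modulus at most $2^k/\sqrt k$. Finally,

$$\binom{2k}{k+1}\ge\frac12\binom{2k}k\ge\frac{4^{k-1}}{\sqrt k}, \tag{10}$$

which gives the claim. ∎

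#### A.9.2 Proof of Lemma A.2

Let $\xi=e^{\mathrm i\omega X}$ and $|z|=\varrho<1$. Since $|\xi|=1$,

$$(1-\varrho^2)\,\mathbb E|1-z\xi|^{-2}=2\operatorname{Re}(1+\psi)-1=\frac{1-|\eta|^2}{|1-\eta|^2}.$$

By Cauchy–Schwarz,

$$|\partial_\omega\psi|\le\mathbb E\frac{|X|}{|1-z\xi|^{2}}\le\frac{\sigma}{1-\varrho}\big(\mathbb E|1-z\xi|^{-2}\big)^{1/2}.$$

Therefore

$$|\partial_\omega(1+\psi)^{-k}|=k\,|1-\eta|^{k+1}|\partial_\omega\psi|\le\frac{k\sigma}{(1-\varrho)^{3/2}}\,|1-\eta|^k\sqrt{1-|\eta|^2}.$$

With $u:=1-|\eta|$,

$$|1-\eta|^{k/2}\sqrt{1-|\eta|^2}\le2^{k/2}e^{-ku/4}\sqrt{2u}\le C\,2^{k/2}/\sqrt k .$$

Bound the mean of the remaining factor $|1-\eta|^{k/2}$ by (9). Take $\varrho=(k+1)/(k+2)$, so that $\varrho^{-k-1}\le e$. Cauchy's formula gives

$$\big|[z^{k+1}]\,\partial_\omega(1+\psi)^{-k}\big|\le C\sigma k^{3/2}2^k .$$

The claim follows from (8) and (10). ∎

#### A.9.3 Proof of Lemma A.3

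Assume $g>0$. Let $I:=[-g/2,g/2]$ and $\varphi:=\mathbf 1_I*\lambda$. By Fubini's theorem, the integral equals $\pm\int H'(t+\frac{b+c}2)\varphi(t)\,dt$, so its modulus is at most $\Lambda\|\varphi\|_1$.

Plancherel's theorem gives $\|\varphi\|_2\le A\sqrt g$. Since $t\varphi=(t\mathbf 1_I)*\lambda+\mathbf 1_I*(s\lambda)$, it also gives $\|t\varphi\|_2\le A\sqrt g\,(g+\ell)$. Apply Cauchy–Schwarz separately on $|t|\le T$ and $|t|>T$:

$$\|\varphi\|_1\le\sqrt{2T}\,\|\varphi\|_2+\sqrt{2/T}\,\|t\varphi\|_2 .$$

Taking $T=g+\ell$ gives the bound with constant $2\sqrt2<3$. ∎

#### A.9.4 Proof of Lemma A.4

For $k=1$ we have $U=\xi_1^2$, so assume $k\ge2$. The beta integral gives $W(\nu)=(k+1)\int_0^1(-v)^d(1-v)^{2k-1-d}\,dv$. Also,

$$\frac{z\xi-v}{1-z\xi}=-v+(1-v)\sum_{j\ge1}(z\xi)^j .$$

Consequently,

$$U=(k+1)\int_0^1(1-v)^{k-1}\,[z^{k+1}]\prod_{j=1}^k\frac{z\xi_j-v}{1-z\xi_j}\,dv .$$

Let $\xi_j=e^{\mathrm i\theta_j}$ and $|z|=\sqrt v$. Then $z\xi_j-v=z\xi_j(1-\overline{z\xi_j})$, so each factor has modulus exactly $\sqrt v$. Its derivative in $\theta_j$ has modulus at most

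$$\frac{\sqrt v\,(1-v)}{(1-\sqrt v)^2}\le\frac{4\sqrt v}{1-v}.$$

By Cauchy's formula on this circle, the coefficient has modulus at most $v^{-1/2}$, and each of its partial derivatives at most $4v^{-1/2}/(1-v)$. Both claims follow from

$$(k+1)\int_0^1(1-v)^{k-2}v^{-1/2}\,dv\le C\sqrt k .$$

∎

#### A.9.5 Proof of Lemma A.5

Draw the $P_i$ independently from $\pi_+$, or independently from $\pi_-$. The data have the same law in both cases, so any estimator $T$ has the same mean. The means of the MSE differ by $2\gamma$. Thus $|\mathbb E[T-\mathrm{MSE}]|\ge\gamma$ under one of the priors, and hence for some fixed $P_1,\dots,P_n$.

Suppose that $T_n-\mathrm{MSE}\to0$ in probability for every fixed sequence $(P_i)$. By dominated convergence, the same holds under both priors. By the law of large numbers, $T_n$ then converges to $\int\mathcal R\,d\pi_+$ under one prior and to $\int\mathcal R\,d\pi_-$ under the other. Its law is the same under both, so $\gamma=0$. ∎
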